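# Differentially Private Selection with Sublogarithmic Communication per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *selection* problem, $n$ clients hold vectors in $\{0,1\}^d$, and the goal is to find a coordinate where their sum is nearly maximal. Damgård, Keller, Nelson, Orlandi and Pagh showed that $k\ge3$ servers with an honest majority can solve it with approximate differential privacy and with the error of the central model. Their servers exchange $O(\log^2 n)$ bits per coordinate. Generic secure computation lowers this to $O(\log n)$, the length of a single count.

We show that the servers can communicate far less than the length of the counts they compare. For fixed $k$ and $n=d^{\Theta(1)}$, our protocol is unconditionally and purely $\varepsilon$-differentially private, has error $O(\log(d)/\varepsilon)$, and needs no preprocessing. It uses (i) $O((\log\log n)^3)$ bits per coordinate if the error bound may fail with probability $1/\mathrm{polylog}(d)$, and (ii) $O(\sqrt{\log n}\,\log\log n)$ bits per coordinate if it may fail with probability $1/\mathrm{poly}(d)$. We also prove that, for constant $\varepsilon$, every protocol starting from the additive shares of the earlier work needs $\Omega(\log n)$ bits per coordinate. Our main tool is a way to query many small secret tables at once, at a cost polylogarithmic in the table size.

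## 1 Introduction

Choosing the best of many candidates from sensitive data is a basic step in private data analysis. The candidates may be features, models or options on a ballot. A trusted curator can choose among $d$ of them with error $O(\log(d)/\varepsilon)$ [MT07, MS20]. In the *multi-central model* [Ste20] there is no curator. Each client sends one message to each of $k$ servers, and the servers compute the answer among themselves.

Damgård et al. [DKN+23] obtain the curator's error, up to a constant factor, when most servers are honest. Their main result (Corollary 3.1) is an $(\varepsilon,2^{-\kappa})$-differentially private protocol, where $\kappa$ is a statistical security parameter. With probability $1-2/d$ its error is at most $16\ln(d)/\varepsilon$ plus a truncation term. For fixed $k$ and counts of $a$ bits, the servers exchange $O(da^2)$ bits in preprocessing and $O(da)$ bits online. Truncation lowers $a$, but each bit removed doubles the truncation term.

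Evaluating a tournament circuit with a generic honest-majority protocol such as [Mau06] costs $O(da)$ bits in total. We know of no better bound in the literature. This paper goes below it, without truncating the counts. Our contributions are the following.

- We give a protocol with pure differential privacy, the same corruption threshold, and error $(2+o(1))\ln(d/\beta)/\varepsilon$ with probability $1-\beta$ (Theorem 1). Its *hashed* variant lowers the cost per coordinate exponentially. Its *exact* variant lowers it almost quadratically from $O(a)$, even at the failure probability $\beta=2/d$ of [DKN+23].
- We prove that no protocol with the input format of [DKN+23] can achieve either bound (Theorem 2).

| Protocol | Privacy | Failure probability | Bits per coordinate |
|---|---|---|---|
| [DKN+23] | $(\varepsilon,2^{-\kappa})$ | $2/d$ | $O(\log^2n)$ |
| Generic circuit evaluation | $\varepsilon$ | $1/\mathrm{poly}(d)$ | $O(\log n)$ |
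| Any protocol on additive shares (Theorem 2) | $(\varepsilon,d^{-\Omega(1)})$ | $1/3$ | $\Omega(\log n)$ |
| Theorem 1, exact | $\varepsilon$ | $1/\mathrm{poly}(d)$ | $O(\sqrt{\log n}\,\log\log n)$ |
| Theorem 1, hashed | $\varepsilon$ | $1/\mathrm{polylog}(d)$ | $O((\log\log n)^3)$ |

*Table 1: Total communication between servers for error $O(\log(d)/\varepsilon)$, with $n=d^{\Theta(1)}$ and constant $k,\varepsilon$. Failure concerns accuracy only.*

The results are asymptotic, and we do not claim a speedup at practical sizes. The hidden constants are exponential in $k$. In the regime of Table 1 each client uploads $O(d\log n)$ bits, and we do not try to reduce this.

**Problem formulation.** Client $u\in[n]$ holds $x^{(u)}\in\{0,1\}^d$, and $x=\sum_u x^{(u)}$. The error of an index $i$ is $\max_{i'}x_{i'}-x_i$. There are $k=2t+1\ge3$ servers, and all channels are private. Throughout, $k$ is fixed, $d\ge2$, $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. We write $\log$ for the binary logarithm and set
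$$m=\binom{k}{t+1},\qquad \lambda=\log\frac{4nd}{\varepsilon\beta},\qquad \rho=\frac{\lambda}{\log d}.$$
Thus $\rho=O(1)$ when $n$, $1/\varepsilon$ and $1/\beta$ are polynomial in $d$.

**Differential privacy.** The adversary is semi-honest and computationally unbounded. It corrupts up to $t$ servers and any set of clients. Its *view* consists of their inputs, coins and received messages, together with the output.

**Definition 1** ([DMNS06, Ste20]). A protocol is $(\varepsilon,\delta)$-differentially private if the following holds for every such adversary. Whenever two datasets differ only in the vector of one honest client, the resulting views $V,V'$ satisfy $\Pr[V\in Z]\le e^\varepsilon\Pr[V'\in Z]+\delta$ for all sets $Z$. When $\delta=0$ we call the protocol $\varepsilon$-differentially private.

**Technical overview.** We use replicated secret sharing, in which each share is known to a committee of $t+1$ servers. The servers take the maximum $T$ of a secret sample of the noisy counts. Few counts exceed $T$, and these can be retrieved from a short sketch. The main task is therefore to compare $d$ counts with $T$.

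Without privacy, a comparison can be made by binary search over hashed prefixes of the shares [Nis93]. The search path reveals the magnitude of the difference, so it has to stay secret. Each step then becomes a lookup at a secret position in a table determined by one share. After cutting shares into pieces of $\frac12\log d$ bits, there are $d$ lookups but only $O(\sqrt d)$ possible tables. The committee that knows the tables secretly rearranges the *short queries* so that queries to equal tables are adjacent. The cost of reading a table is then spread over many queries.

Short hashes make errors that depend on the data, which endangers privacy. The exact variant detects all such errors with a second sketch. The hashed variant deliberately adds errors, until every large count is lost with exactly the same probability. The loss then amounts to data-independent subsampling of the candidates.

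## 2 The mechanism in the central model

Let Geo be the distribution on the nonnegative integers with $\Pr[\eta\ge j]=e^{-\varepsilon j/2}$. Algorithm 1 is the one-sided noisy argmax of [DKN+23], restricted to a random set of candidates.

> **Algorithm 1: Noise-and-thin**
>
> 1. Draw a nonempty set $R\subseteq[d]$ from a distribution that does not depend on the data.
> 2. Independently draw $m$ vectors from $\mathrm{Geo}^d$, and let $\eta$ be their sum.
> 3. Return the $i\in R$ maximizing $x_i+\eta_i$, breaking ties towards the larger index.

**Lemma 1.** Algorithm 1 is $\varepsilon$-differentially private, even if $R$ and all but one of the noise vectors are fixed arbitrarily. If $\Pr[i\notin R]\le\beta/4$ for all $i$, then with probability at least $1-\beta/2$ its error is at most
$$E_\beta=\frac2\varepsilon\Big(\sqrt{\ln(4d/\beta)}+\sqrt m\Big)^2 .$$

*Proof.* Let $i\in R$, and also fix the free noise vector outside coordinate $i$. Then $i$ is returned exactly when the one remaining noise value reaches an integer threshold. This threshold moves by at most 2 between neighboring datasets, so the probability changes by a factor of at most $e^\varepsilon$.

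If $R$ contains a fixed maximizer of $x$, the error is at most $\max_i\eta_i$. Each $\eta_i$ is stochastically dominated by $2\Gamma/\varepsilon$, where $\Gamma$ is a sum of $m$ independent standard exponentials. For $\gamma\ge m$, the Chernoff bound gives $\Pr[\Gamma\ge\gamma]\le\exp(m-\gamma+m\ln(\gamma/m))$. For $\gamma=(\sqrt h+\sqrt m)^2$ we have $m\ln(\gamma/m)\le2\sqrt{hm}$, so the bound is at most $e^{-h}$. Take $h=\ln(4d/\beta)$ and apply a union bound. ∎

Very rare deviations from Algorithm 1 are absorbed by the standard device of mixing in a random output (see e.g. [BV18]). Let $\nu$ be the power of two in $(\beta/8,\beta/4]$, and let $\tau=\varepsilon\nu/(8d)$. Note that $\log(1/\tau)=O(\lambda)$.

**Lemma 2.** Suppose that on every dataset, the distribution $\mu_x$ on $[d]$ is within total variation distance $\tau$ of the output of a fixed $\varepsilon$-differentially private mechanism. Let $\pi$ be a distribution with $\pi(i)\ge1/(2d)$ for all $i\in[d]$. Then $(1-\nu)\mu_x+\nu\pi$ is $\varepsilon$-differentially private.

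*Proof.* For neighboring datasets, $\mu_x(i)\le e^\varepsilon\mu_{x'}(i)+4\tau$. Moreover $4\tau\le(e^\varepsilon-1)\nu\pi(i)$. ∎

To sample noise from finitely many bits, we cut Geo off at some $U=\Theta(\lambda/\varepsilon)$ and round its probabilities to $O(\lambda)$ binary digits. The resulting sampler uses $O(\lambda)$ random bits and is within distance $\tau/(2md)$ of Geo.

*Remark.* We do not round the noisy counts, because rounding can damage privacy. Suppose they are divided by an integer $\gamma$ and rounded down, and put $q=e^{-\varepsilon/2}$. Index 1 wins with probability at most $q^{2\gamma}$ on $x=(0,\gamma)$, and with probability at least $(1-q)q^\gamma$ on $x=(0,\gamma-1)$. So Lemma 1 in the arXiv version of [DKN+23] needs a restriction on $\gamma$. The untruncated protocol of that paper is unaffected.

## 3 Secure computation of selection with short messages

### 3.1 Replicated secret sharing: notation and techniques

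A *committee* is a set of $t+1$ servers. There are $m$ committees, and any two intersect. A sharing $\langle v\rangle_q$ consists of shares $v_A\in\mathbb Z_q$ with $\sum_Av_A=v$, where all members of committee $A$ hold $v_A$ [ISN87]. Unless a modulus is given, a *shared* value is shared bit by bit over $\mathbb Z_2$. The *cost* of a procedure is the number of bits sent between servers. We use the following standard operations [Mau06].

> **Algorithm 2: Primitives for replicated sharing**
>
> 1. **Known values.** If all members of $A$ know $v$, then $v_A=v$, with all other shares zero, is a sharing of $v$.
> 2. **Linear maps.** A public linear map is applied locally to each share.
> 3. **Dealing.** A party that knows $v$ picks uniform shares with sum $v$ and sends $v_A$ to the members of $A$.
> 4. **Secret coins.** Every server deals a random bit, and the sharings are added.
> 5. **Bilinear maps.** For a public bilinear map $\Phi$, each term of $\Phi(v,v')=\sum_{A,A'}\Phi(v_A,v'_{A'})$ is assigned to a fixed server in $A\cap A'$. Each server deals the sum of its terms, and the sharings are added.

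A bilinear map with $h$ outputs in $\mathbb Z_q$ costs $O(h\log q)$, *regardless of the length of its inputs*. In particular, a Boolean circuit costs $O(1)$ per gate, with a number of rounds proportional to its depth.

The shares of $\langle v\rangle_q$ are known values, so their bits can be fed to a circuit for free. Conversely, a shared bit can be turned into a sharing over $\mathbb Z_q$ at cost $O(\log q)$, by combining its $m$ shares using $b\oplus b'=b+b'-2bb'$.

We may assume that exactly $t$ servers are corrupted. The others form the only fully honest committee, $A^*$. We regard an honest dealer as first drawing the shares $v_A$ for $A\ne A^*$ and then computing $v_{A^*}$. Let $\omega$ consist of all these drawn shares and all coins of the corrupted parties.

**Lemma 3.** Suppose the messages of a protocol form a fixed sequence of deals, followed by the opening of all shares of the output. Then the law of $\omega$ does not depend on the inputs. The view is a fixed function of $\omega$, the corrupted inputs and the output. Given $\omega$, each secret coin is uniform and independent of everything computed before it.

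*Proof.* The shares in $\omega$ are uniform and independent of all other coins. Before the opening, they are the only values that honest parties send to corrupted ones. At the opening the adversary already knows every share except that of $A^*$, and the output determines this last share. Finally, each secret coin contains a fresh bit of an honest server, which is independent of $\omega$. ∎

**Certifying a sign.** Let $2^a\ge4m$, and let $z$ be an integer with $|z|<2^{a-2}$. Write the shares of $\langle z\rangle_{2^a}$ as integers $c_A\in[0,2^a)$, so that $\sum_Ac_A=z+j2^a$ for some $0\le j\le m$. The top $\lceil\log4m\rceil$ bits of the shares give an estimate of $\sum_Ac_A/2^a$ that lies in $(j-\frac12,j+\frac14)$. Hence a circuit of constant size computes $j$.

As in [DKN+23], we consider truncating each share separately. For $0\le s\le a$ define
$$P_s=\sum_A\lfloor c_A/2^s\rfloor-j2^{a-s}.$$
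Directly from the definition,
$$z/2^s-m<P_s\le z/2^s,\qquad P_0=z,\qquad P_{s-1}\le2P_s+m. \tag{1}$$
A *claim* is a pair of integers $(s,v)$ with $0\le s\le a$ and $0\le v<m$. Its *residual* is $r=P_s-v$. By (1), **a claim with residual zero proves that $z\ge0$.**

Whenever $|v|<m$ we have $|P_s-v|\le2^a$. So this number is either zero or has at most $a$ prime divisors. We write $p_\sigma$ for the $\sigma$-th prime.

### 3.2 A distributed protocol for selection

Let $d'=2^{\lceil\log d\rceil}$, and let $a=O(\lambda)$ be the least integer with $2^{a-2}\ge d'(n+mU+1)$. The protocol uses four subroutines, which are built from Algorithm 2 in Section 3.3.

In their statements, $B\ge\lambda$ is a power of four, and the servers hold $\langle z_1\rangle_{2^a},\dots,\langle z_d\rangle_{2^a}$ with $|z_i|<2^{a-2}$. We write $P_{i,s}$ for the truncations of $z_i$. The guarantees hold for every fixed value of these shares. For the parameters we use, each subroutine takes $\log^{O(1)}B$ rounds.

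**Lemma 4 (Probe).** Given shared $s_i\le a$ and $\sigma_i\le B^{O(1)}$ for all $i\in[d]$, the servers can compute shared $p_{\sigma_i}$ and $P_{i,s_i}\bmod p_{\sigma_i}$ at cost $O(d\rho\log^2B)+B^{O(1)}$.

**Lemma 5 (Search).** At cost $O(d\rho\log^2B\log\lambda)+B^{O(1)}$, the servers can compute a shared claim for each $z_i$, with the following guarantee. Each coordinate is *unlucky* independently, with probability at most $1/B$ over the secret coins. If $z_i\ge0$ and $i$ is not unlucky, then its residual $r_i$ is zero.

**Lemma 6 (Retrieve).** Suppose each committee $A$ knows integers $g_A(i,\theta)$ of absolute value below $2^b$, for $i\in[B]$ and $\theta\in[D]$. Given shared $\theta_i\in[D]$, put $e_i=\sum_Ag_A(i,\theta_i)$. At cost $O(BD\log B)+(Kb\log B)^{O(1)}$, the servers can compute a shared list with $K$ slots. If at most $K$ of the $e_i$ are nonzero, the list consists of exactly the pairs $(i,e_i)$ with $e_i\ne0$, padded with blanks.

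**Lemma 7 (Exact check).** Consider shared claims for a block of $B$ coordinates. At cost $O(B\sqrt\lambda\log B)+(K\lambda\log B)^{O(1)}$, the servers can compute shared bits that equal $\mathbf 1[r_i\ne0]$ whenever at most $K$ residuals in the block are nonzero.

We use the following parameters.

- $G$ is the power of two in $[a,2a)$.
- $K_0=\lceil G\ln(4/\tau)\rceil$, $K_1=\lceil\log(8d/\tau)\rceil$, and $K=K_0+K_1=O(\lambda^2)$.
- $\ell=\log\lambda$ in the exact variant, and $\ell=\log(\lambda/\beta)$ in the hashed variant.
- $B$ is the least power of four that is at least $2^{C\ell}$, for a constant $C$ fixed below. We split $[d]$ into blocks of $B$ coordinates, the last of which may be shorter.
- $H$ is the least power of two that is at least $4a/\beta$.

For a residual $r\ne0$, let $\mathcal D(r)$ be the set $\{\sigma\in[H]:p_\sigma\text{ divides }r\}$, padded with the smallest other elements of $[H]$ to have size *exactly* $a$. Put $\mathcal D(0)=[a]$.

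> **Algorithm 3: Pivot-and-filter**
>
> 1. **Input.** Each client deals its vector over $\mathbb Z_{2^a}$. It also deals a uniformly random string of $O(d\lambda)$ bits. The servers add up the vectors and add up the strings.
> 2. **Noise.** Each committee $A$ samples a noise vector $\eta^A$, using its share of the summed string as coins. The servers locally form sharings of the distinct *keys* $y_i=d'(x_i+\sum_A\eta^A_i)+i-1$.
> 3. **Pivot.** Cover $[d]$ by $\lceil d/G\rceil$ public lists of length $G$, repeating entries in the last list if needed. Secret coins pick one entry from each list. Let $S$ be the set picked. Compute $T=\max_{i\in S}y_i$ in shared form, and then $\langle z_i\rangle_{2^a}$ for $z_i=T-y_i$.
> 4. **Search.** Compute claims $(s_i,v_i)$ by Lemma 5.
> 5. **Check.** In the *exact* variant, compute flags $f_i=\mathbf 1[r_i\ne0]$ by Lemma 7. In the *hashed* variant, draw fresh secret uniform $\sigma_i\in[H]$ and compute $f_i=\mathbf 1[p_{\sigma_i}\nmid r_i]$ by Lemma 4.
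> 6. **Retrieve.** In each block, use Lemma 6 to list the *records* of the flagged coordinates. The record of $i$ consists of all shares of $z_i,s_i,v_i$ and, in the hashed variant, of $\sigma_i$.
> 7. **Maximize.** Inside a circuit, discard the records with $z_i\ge0$. In the hashed variant, also discard those with $\sigma_i\in\mathcal D(r_i)$. Take the largest of $T$ and the remaining keys $T-z_i$. Let $o$ be the index it encodes, or 1 if that index is out of range.
> 8. **Output.** With probability $\nu$, decided by secret coins, replace $o$ by $1+(o'\bmod d)$ for a secret uniform $o'\in[d']$. Open $o$.

In Step 6 we take $\theta_i=f_i$ and $g_A(i,0)=0$. The integer $g_A(i,1)$ carries a marker bit and the shares of $A$, in a range of bit positions reserved for $A$. Thus $e_i$ is the record if $f_i=1$ and zero otherwise, and $b=O(\lambda)$. A record determines $r_i$, as Step 7 requires.

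**Correctness.** Fix $\omega$, the inputs and the noise. Say that an *overflow* occurs if some block has more than $K$ nonzero residuals. By Lemma 5, $r_i\ne0$ only if $y_i>T$ or $i$ is unlucky.

More than $K_0$ keys can exceed $T$ only if $S$ misses the $K_0$ largest keys. If list $h$ contains $n_h$ of them, this has probability at most $\prod_h(1-n_h/G)\le e^{-K_0/G}\le\tau/4$. A given block has $K_1$ or more unlucky coordinates with probability at most $\binom B{K_1}B^{-K_1}\le1/K_1!\le\tau/(4d)$. Hence an overflow has probability at most $\tau/2$.

In the exact variant put $R=[d]$. In the hashed variant put
$$R=S\cup\{i:\sigma_i\notin\mathcal D(r_i)\}.$$
The $\sigma_i$ are drawn after $S$ and the residuals are determined, and every set $\mathcal D(r)$ has size $a$. So $R$ consists of $S$ and, independently, each other index with probability $1-a/H\ge1-\beta/4$. In particular, **the law of $R$ does not depend on $\omega$, the inputs or the noise.**

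Suppose there is no overflow. Then only coordinates with nonzero residual are flagged, and Step 6 lists all flagged coordinates. Let $i\in R$ have $y_i>T$. Then $z_i<0$, so $r_i\ne0$. In the exact variant $i$ is therefore flagged and kept. In the hashed variant $i\notin S$, so $\sigma_i\notin\mathcal D(r_i)$ and hence $p_{\sigma_i}\nmid r_i$. Again $i$ is flagged and kept. Conversely, every kept coordinate lies in $R$, and so does the coordinate with key $T$. We have shown that, for every fixed $\omega$, inputs and noise,
$$\Pr\big[\text{Step 7 yields }\operatorname*{arg\,max}_{i\in R}y_i\big]\ge1-\tau/2. \tag{2}$$

Replacing the sampled noise by Geo changes probabilities by at most $\tau/2$. By Lemma 1, the error exceeds $E_\beta$ with probability at most $\beta/2+\tau+\nu\le\beta$.

**Security.** Fix an adversary that leaves some client honest, and fix $\omega$. This fixes $\eta^A$ for all $A\ne A^*$. The coins of $A^*$ remain uniform, because they contain the random string of an honest client.

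By (2), the result of Step 7 is within distance $\tau$ of the output of Algorithm 1, run with these $m-1$ noise vectors fixed. Lemmas 1 and 2 show that the opened output is $\varepsilon$-differentially private conditioned on $\omega$. This holds for every $\omega$, so by Lemma 3 the whole view is $\varepsilon$-differentially private.

**Communication.** Steps 1 and 2 need no messages between servers. In Step 3, each list needs $O(G)$ gates to expand its coins into a unit vector. One bilinear map with $ma$ output bits extracts the shares of the chosen key. Adding these shares and entering the key into a tournament takes $O(a)$ gates. Together with the conversion of $T$ to a sharing over $\mathbb Z_{2^a}$, Step 3 costs $O(d+a^2)$.

The additive terms of Lemmas 6 and 7 and the circuit of Step 7 cost $O((2^\ell\log B)^{C_0})$ per block, for a constant $C_0\ge1$ that does not depend on $C$. With $C=2C_0$ this is $O(B)$ per block, hence $O(d+B)$ in total. Step 8 costs $\lambda^{O(1)}$. The remaining costs are given by Lemmas 4–7 with $\log B=O(\ell)$.

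The two tournaments have depth $O(\log(dK)\log\lambda)$, and all other circuits have depth $\ell^{O(1)}$. This proves our main result.

**Theorem 1.** Fix $k=2t+1\ge3$. Both variants of Algorithm 3 are $\varepsilon$-differentially private against an unbounded semi-honest adversary that corrupts $t$ servers and any set of clients. With probability at least $1-\beta$, the error is at most
$$\frac2\varepsilon\Big(\sqrt{\ln(4d/\beta)}+\sqrt m\Big)^2 .$$
Each client sends one message of $O(d\lambda)$ bits to each server. The total number of bits sent between servers is always at most
$$O\big(d\rho\log^2(\lambda/\beta)\log\lambda\big)+(\lambda/\beta)^{O(1)}\qquad\text{(hashed variant),}$$
$$O\big(d\sqrt\lambda\log\lambda+d\rho\log^3\lambda\big)+\lambda^{O(1)}\qquad\text{(exact variant).}$$
The number of rounds is $O(\log d\log\lambda)+\ell^{O(1)}$.

### 3.3 Details on the subroutines

The saving comes from the following lemma. Its cost per query has no term proportional to the table size $M$.

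**Lemma 8 (Many small tables).** Let $g:\{0,1\}^w\times\{0,\dots,M-1\}\to\{0,1\}^L$ be public, with $M\ge2$. Suppose a committee $A$ knows $c_1,\dots,c_d\in\{0,1\}^w$, and queries $\theta_1,\dots,\theta_d$ are shared. Then the servers can compute shared $g(c_i,\theta_i)$ for all $i$, in $\log^{O(1)}(ML)$ rounds, at cost
$$O\big((d+2^wM)(L+\log M)\log M\big).$$

*Proof.* Set up $\lfloor d/M\rfloor+2^w$ batches of $M$ slots each. By a fixed deterministic rule, the members of $A$ assign the indices $i$ to distinct slots, so that indices in the same batch have the same $c_i$. This is always possible, since a value occurring $h$ times needs at most $\lfloor h/M\rfloor+1$ batches.

The 0/1 matrix $\Psi$ of this assignment is a known value. The map $(\Psi,\theta)\mapsto\Psi\theta$ is bilinear over $\mathbb Z_2$, so moving the queries to their slots costs $O(\log M)$ per slot. Empty slots receive the query 0. The table $g(c,\cdot)$ of each batch is also a known value, and we take it to be zero for an empty batch.

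The $M$ queries of a batch are answered by the usual sorting circuit. First sort the $M$ table entries and the $M$ queries by table position, placing each entry before its queries. Then copy each entry to the queries that follow it, using a parallel prefix computation. Finally sort back. With the network of [AKS83], this takes $O(M(L+\log M)\log M)$ gates and polylogarithmic depth.

Multiplying the answers by $\Psi^{\mathsf T}$ restores the original order at cost $O(dL)$. No message length depends on the $c_i$. ∎

*Proof of Lemma 4.* Let $w=\lceil\frac12\log d\rceil$. Write each share as $c=\sum_hc^{(h)}2^{hw}$, with $O(\rho)$ pieces of $w$ bits. Truncation discards the same bits whether it is applied to $c$ or to its pieces, so
$$\lfloor c/2^s\rfloor=\sum_h\lfloor c^{(h)}2^{hw}/2^s\rfloor .$$
For each committee and each $h$, apply Lemma 8 with query $(s_i,\sigma_i)$ to obtain the $h$-th summand modulo $p_{\sigma_i}$. One more application, with a public table and query $(s_i,\sigma_i,j_i)$, gives $p_{\sigma_i}$ and $-j_i2^{a-s_i}\bmod p_{\sigma_i}$.

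In all these applications $M=B^{O(1)}$, $L=O(\log B)$, and $2^wM\le2\sqrt d\,M\le d+M^2$. Adding the results modulo $p_{\sigma_i}$ takes $O(\rho\log B)$ gates per coordinate. ∎

*Proof of Lemma 5.* We describe one coordinate, and all coordinates are run in parallel. Draw a secret prime uniformly from the first $M'$ primes, where $M'$ is the least power of two that is at least $2ma(a+1)B$. Call the coordinate unlucky if this prime divides a nonzero number $P_s-v$ with $0\le s\le a$ and $|v|<m$. At most $2ma(a+1)$ primes do so, which gives the probability bound. If the coordinate is not unlucky, a probe at $s$ determines whether $|P_s|<m$, and in that case it determines $P_s$.

Run a binary search with shared state, starting from $\mathit{lo}=-1$ and $\mathit{hi}=a$. Probe at $s=\lceil(\mathit{lo}+\mathit{hi})/2\rceil$. If the probe reports $|P_s|<m$, set $\mathit{hi}=s$. Otherwise set $\mathit{lo}=s$. After $\lceil\log(a+1)\rceil$ steps, probe once more at $s=\mathit{hi}$. Output $(s,v)$ for the least $v\in[0,m)$ that matches this probe, or $(s,0)$ if none does. This uses $O(\log\lambda)$ probes.

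Suppose $z\ge0$ and the coordinate is not unlucky. By (1), $P_s>-m$ for all $s$, and $P_a\le0$. So the search maintains two invariants: $|P_{\mathit{hi}}|<m$, and either $\mathit{lo}=-1$ or $P_{\mathit{lo}}\ge m$. It ends with $s=\mathit{hi}=\mathit{lo}+1$. If $s=0$, then $P_s=z\ge0$. Otherwise $m\le P_{s-1}\le2P_s+m$, so again $P_s\ge0$. In both cases $v=P_s$. ∎

*Proof of Lemma 6.* Expand each $\theta_i$ into a unit vector $(\chi_{i,\theta})_\theta$, and convert its entries to sharings over $\mathbb Z_{B+1}$. This costs $O(BD\log B)$ and is done once.

We first show how to compute $\sum_i\alpha_ie_i$ for public integers $0\le\alpha_i\le B$. Committee $A$ writes the nonnegative numbers $\alpha_ig_A(i,\theta)+B2^b$ in binary. For each $A$ and each bit position, consider the inner product of these bits with $\chi$. It lies in $\{0,\dots,B\}$, so one bilinear form over $\mathbb Z_{B+1}$ computes it exactly. A circuit recombines these inner products and subtracts the public offset. The cost is $(b\log B)^{O(1)}$.

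We now use a sketch by residue classes, as in [GM07]. For each of the first $2K\log B+1$ primes $p$, and each residue $h$ modulo $p$, compute
$$\Sigma_0(p,h)=\sum_{i\equiv h}e_i,\qquad\Sigma_1(p,h)=\sum_{i\equiv h}i\,e_i .$$
Two distinct positions are congruent modulo at most $\log B$ primes. Suppose at most $K$ entries are nonzero. Then for every $i\in[B]$, a majority of the primes put no other nonzero entry in the class of $i$.

It follows that $e_i$ is the majority value of $\Sigma_0(p,i\bmod p)$, and that every $i$ with $e_i\ne0$ occurs among the quotients $\Sigma_1/\Sigma_0$. A circuit forms the quotients that lie in $[B]$, evaluates each by majority, and removes zeros and duplicates. Its size is $(Kb\log B)^{O(1)}$, and its depth is polylogarithmic in that size. ∎

*Proof of Lemma 7.* Let $w=\lceil\sqrt a\rceil$. Call $a$ and the multiples of $w$ in $[0,a]$ *cut points*. For a claim $(s,v)$, let $s'$ be the least cut point with $s'\ge s$. Then
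$$P_s=2^{s'-s}P_{s'}+\xi,\qquad\text{where}\quad\xi=\sum_A\big(\lfloor c_A/2^s\rfloor\bmod2^{s'-s}\big).$$
So the residual is zero exactly when $P_{s'}=v'$, where $v'=(v-\xi)/2^{s'-s}\in(-m,m)$.

The number $\xi$ depends only on the at most $w$ bits of each share that lie just below $s'$. We expand $s'$ into a unit vector of length $O(\sqrt a)$ and extract these bits with a bilinear map, at cost $O(\sqrt a)$. A circuit with $O(w\log w)$ gates then outputs $\theta=(s',j,v')$ if $v'$ is an integer, and $\theta=\bot$ otherwise.

There are $O(\sqrt a)$ possible values of $\theta$. For each triple, $P_{s'}-v'$ is a sum of numbers known to the committees and the public number $-j2^{a-s'}-v'$. Apply Lemma 6 with $e_i=P_{i,s'}-v'$ for a triple and $e_i=1$ for $\bot$. It lists exactly the positions with nonzero residual.

To turn this list into flags, arrange the block as a $\sqrt B\times\sqrt B$ array. Expand the row and the column of each listed position into unit vectors, using zero vectors for blanks. The array of flags is the sum of the $K$ outer products, which is one bilinear map. This costs $O(K\sqrt B+B)=O(B+K^2)$. ∎

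## 4 A lower bound for additive shares

Suppose each client encodes its vector independently into one message per server. Call the encoding *$\zeta$-split* if both of the following change by at most $\zeta$ in total variation distance when the vector changes:

- the message to the first server $S_1$;
- the tuple of messages to all other servers.

Additive sharing modulo $q$ is 0-split. The integer sharing of [DKN+23] is $d2^{-\kappa}$-split. Replicated sharing is not split, since the other servers jointly know the vector.

**Theorem 2.** Let $d\ge40$. Consider an $(\varepsilon,\delta)$-differentially private protocol with a $\zeta$-split encoding that, on every input, has error at most $E$ with probability at least $2/3$. Put $\delta'=\delta+4n\zeta$ and
$$N_0=\min\Big\{\frac n2,\ \frac{(d/\varepsilon^2)^{1/3}}{128},\ \frac1{1024\,\delta'}\Big\},\qquad b=\Big\lfloor\log\frac{N_0}{E+1}\Big\rfloor .$$
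Then in the worst case $S_1$ exchanges at least $bd/64-\lceil\log d\rceil$ bits with the other servers.

For $n\ge d^{\Omega(1)}$, $\delta'\le d^{-\Omega(1)}$ and $E\le d^{o(1)}$, the bound is $\Omega(d\log d)$. In the regime of Table 1, the online cost of [DKN+23] is therefore optimal for its input format.

The proof follows the information trade-offs for augmented indexing [MMN10, CCKM10, JN10], with a tracing argument in the style of [DSS+15] to bound what one side reveals. Let $h^2(\mu,\mu')=1-\sum\sqrt{\mu\mu'}$ be the squared Hellinger distance. We use three standard facts [BJKS04].

- $h$ is a metric, and $h^2\le\mathrm{TV}\le\sqrt2\,h$.
- If a uniform bit selects between $\mu$ and $\mu'$, its mutual information with the sample is at least $h^2(\mu,\mu')$.
- The transcripts of a private-coin two-party protocol satisfy the cut-and-paste identity $h(\Pi(x,y),\Pi(x',y'))=h(\Pi(x,y'),\Pi(x',y))$.

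*Proof.* We may assume $b\ge1$, so that $\delta'\le1/2048$. Let $g=\lfloor E\rfloor+1$ and $N=g2^b\le N_0$.

**Two parties.** Alice holds $X\in\{0,\dots,2^b-1\}^d$. She runs $S_1$ and $N$ clients, whose vectors sum to $gX$. Bob holds $Y\in\{0,\dots,N\}^d$ and runs all other parties. For $u\le N$, his $u$-th client holds the bits $\mathbf 1[Y_i\ge u]$. His remaining clients hold zero.

The client messages that cross from one side to the other are drawn as public coins $Q$, from their distribution on the zero vector. The owner of each client samples its remaining messages conditionally on $Q$, or arbitrarily if the conditional law is undefined. This execution is within distance $n\zeta$ of a real one.

Let $\Pi$ be the transcript of $S_1$ followed by the output, and let $C$ be its maximum length. The pair $(Q,\Pi)$ is seen by $S_1$ and Alice's clients. So it is $(\varepsilon,\delta')$-differentially private with respect to each of Bob's clients. We must show that $C\ge bd/64$.

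**The input distribution.** Put $\mathrm{cap}(x)=N-g-gx$. For each $i$, draw the following independently.

- $X_i$ is uniform, and $Z_i$ is a uniform bit.
- $J_i=\bot$ with probability $1/2$, and otherwise $J_i$ is uniform in $\{0,\dots,N-1\}$.

If $J_i=\bot$, set $Y_i=\bot$, which Bob treats as 0. Otherwise set $Y_i=\min\{J_i+Z_i,\mathrm{cap}(X_i)\}$. Every count is then at most $N-g$.

Let $W_i=(Q,X_{<i},Y_{>i})$. Given $W_i=w$, Alice can privately sample $X_{>i}$ and Bob can privately sample $Y_{<i}$. This defines a private-coin protocol whose inputs $(x,y)$ are placed in coordinate $i$. Write $\Pi_{i,w}(x,y)$ for the law of its transcript. Below, $i$ is uniform and $w\sim W_i$, and we omit these subscripts. A set in place of $x$ stands for a uniform element of that set.

Choose a length uniformly from $\{0,\dots,b-1\}$ and a uniform binary prefix of that length. Let $L_0$ and $L_1$ be the sets of $b$-bit numbers that continue this prefix with 0 and with 1, respectively. Put $y^*=N-g\min L_1$. Then $y^*\le\mathrm{cap}(x)$ for $x\in L_0$, and $gx+y^*\ge N$ for $x\in L_1$. A uniform element of the random set $L_0$ takes each value with probability at most $2\cdot2^{-b}$.

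**Alice reveals little.** Since the coordinates are independent,
$$\sum_iI(X_i;\Pi\mid W_i,Y_i)\le\sum_iI(X_i;\Pi\mid Q,X_{<i},Y)=I(X;\Pi\mid Q,Y)\le C .$$
The event $Y_i=\bot$ has probability $1/2$ and leaves $X_i$ uniform. Restricting to this event and applying the chain rule to the $b$ bits of $X_i$ gives
$$\mathbb E\,h^2\big(\Pi(L_0,0),\Pi(L_1,0)\big)\le\frac{2C}{bd}. \tag{3}$$

**Bob reveals little.** For uniform $x$, let
$$\Lambda=\mathbb E\sum_{0\le y<\mathrm{cap}(x)}\mathrm{TV}\big(\Pi(x,y+1),\Pi(x,y)\big).$$
For each term, choose a test $\phi_{i,w,x,y}$ with values in $\{0,1\}$ whose mean under $y+1$ exceeds its mean under $y$ by this distance. For all other $y$, including $\bot$, let the test be zero. Then
$$F=\sum_i(2Z_i-1)\,\phi_{i,W_i,X_i,J_i}(\Pi)\qquad\text{satisfies}\qquad\mathbb EF=\frac{d\Lambda}{4N}.$$

Fix $X$ and $J$. For $u\in[N]$, let $I_u=\{i:J_i=u-1<\mathrm{cap}(X_i)\}$, and let $F_u$ be the part of $F$ indexed by $I_u$. Thus $F=\sum_uF_u$. To bound $\mathbb EF_u$, also fix $Z$ outside $I_u$. The bits $Z_{I_u}$ affect only Bob's $u$-th client.

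Define $F_u'$ like $F_u$, but with $(Q,\Pi)$ taken from an independent run in which $Z_{I_u}=0$. The $i$-th test in $F'_u$ depends on $Z$ only through $Z_{>i}$. So the terms of $F_u'$ have mean zero and are orthogonal. Hence its positive and negative parts have equal means, each at most $\sqrt{|I_u|}/2$. For each value of $Z_{I_u}$, apply differential privacy to the positive part and to the negative part. After averaging, this gives
$$\mathbb EF_u\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt{|I_u|}}2+2\delta'|I_u|\le2\varepsilon\sqrt{|I_u|}+2\delta'|I_u| .$$
The sets $I_u$ are disjoint, so Cauchy–Schwarz gives $\mathbb EF\le2\varepsilon\sqrt{Nd}+2\delta'd$. By the choice of $N_0$,
$$\Lambda\le8\varepsilon N^{3/2}/\sqrt d+8N\delta'\le1/64 .$$
By convexity and the triangle inequality for TV,
$$\mathbb E\,h^2\big(\Pi(L_0,0),\Pi(L_0,y^*)\big)\le2\Lambda\le1/32. \tag{4}$$

**Accuracy.** Under $\Pi(L_1,y^*)$, count $i$ exceeds all others by at least $g>E$. On average, the output is then $i$ with probability at least $2/3-n\zeta$.

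Under the input distribution, the output equals a uniform index $i$ with probability $1/d$. Conditioning on $Y_i=\bot$ and drawing $X_i$ from $L_0$ each cost a factor of at most 2. So under $\Pi(L_0,0)$, the output is $i$ with average probability at most $4/d$.

The expected total variation distance between these two laws is therefore at least $1/2$. By cut-and-paste, the triangle inequality, (3) and (4),
$$\frac18\le\mathbb E\,h^2\big(\Pi(L_0,0),\Pi(L_1,y^*)\big)=\mathbb E\,h^2\big(\Pi(L_1,0),\Pi(L_0,y^*)\big)\le\frac{4C}{bd}+\frac1{16}.$$
Hence $C\ge bd/64$. ∎

Theorem 2 does not apply to general encodings, and we do not prove that Theorem 1 is optimal. We also leave open whether $\mathrm{poly}(\log\log n)$ bits per coordinate suffice at failure probability $1/d$.

## 5 Related work

In the central model, selection is solved by the exponential mechanism [MT07] and by permute-and-flip [MS20]. Steinke [Ste20] proposed computing a noisy argmax on shared sums. The protocol of [DKN+23] carries out this proposal and is the closest work to ours. We take from it the trust model for servers, the one-sided noise, and the idea of truncating shares locally.

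Selection needs $\Omega(\sqrt d)$ clients in the robust shuffle model [CU21] and with noisy aggregation alone [AFN+26]. Asi et al. [AFN+26] also reach error $O(\log(dn)/\varepsilon)$ with an expected $O(d\log^*n+\log^3n)$ calls to a sparse vector primitive. Each call compares a noisy count with a threshold, so their bound counts comparisons, while ours counts bits.

Secure comparison is surveyed in [MUV23]. Lipmaa and Toft [LT13] use a sublinear number of online arithmetic operations, but on ring elements at least as long as the numbers compared. Comparison by hashed binary search, without privacy, is due to Nisan [Nis93]; see [Vio15] for sums held by several parties. Naor and Nissim [NN01] make low-communication protocols secure through private table lookups, under computational assumptions.

Lemma 8 draws on two known ideas. Permutations known to a committee are used for oblivious shuffling [LWZ11], and many queries to a single table can be answered together (see e.g. [HR24]). We have not seen a committee sort by *its own shares* in order to reduce many tables to few. The sampled pivot is in the spirit of Floyd and Rivest [FR75].

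Finally, Damgård, Larsen and Nielsen [DLN19] show that unconditional security can force more communication than a function needs without it. Theorem 2 is a result of this kind that assumes only differential privacy.
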